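# Reduced rank regression by empirical likelihood without a rank condition: A risk bound with a remainder of optimal order

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $p\times q$ coefficient matrix is estimated from possibly non-smooth estimating equations, with working rank $r<q\le p$ and fixed dimensions. Loss is measured in the information metric. At a fixed matrix of rank exactly $r$, the rank-constrained maximum empirical likelihood estimator is known to be asymptotically normal, and its asymptotic risk is the number of free parameters. We construct an aggregated estimator that has the same limit there and obeys a risk bound with no condition on the true rank. Under standard regularity conditions, its asymptotic risk is at most the approximation error, plus the number of free parameters, plus $Cr(q-r)\log\{1+(p-r)/q\}$. The constant $C$ is absolute, so the remainder involves neither the singular values nor the information matrix. In the worst case over information matrices the remainder has optimal order for all $p,q,r$: there is a heteroscedastic Gaussian regression in which every estimator incurs a constant fraction of it.

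*Keywords:* Aggregation; Empirical likelihood; Heteroscedasticity; Minimax risk; Quantile regression

## 1. Introduction

Reduced rank regression (Anderson, 1951, 1999) relates $q$ responses to $p$ predictors through

$$y=\alpha+B^Tx+e,\qquad \operatorname{rank}(B)\le r. \tag{1}$$

The constraint lowers the number of parameters in $B$ from $pq$ to $d=r(p+q-r)$. Feng, Lian and Zhu (2016) extended the method to general estimating equations, including the discontinuous ones of quantile regression, by maximizing an empirical likelihood (Owen, 1990; Qin and Lawless, 1994) under the rank constraint. Their main result is the asymptotic normality of this maximum empirical likelihood estimator (MELE). If the model has $l$ other parameters, it implies that the asymptotic risk in the information metric is $l+d$.

That result rests on the theory of over-parametrized models (see Shapiro, 1986), which describes a fixed matrix of rank exactly $r$. It gives no guarantee when the working rank is too large, or when some singular values are comparable to the sampling error. The problem is irregular in these cases; see Chen and Fang (2019) for the consequences in testing.

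Risk bounds that allow weak singular values are available for homoscedastic errors. Bunea et al. (2011) and Giraud (2011) obtained bounds of order $r(p+q)$, and Dalalyan (2020) obtained an oracle inequality with an additional logarithmic factor. For white Gaussian noise, Donoho and Gavish (2014) showed that singular value thresholding is asymptotically within a factor of three of the minimax risk. These upper bounds do not have $d$ as their leading term. They also do not address an arbitrary information matrix, which is the setting where the automatic weighting of empirical likelihood is most useful.

This paper determines, up to an absolute factor, the worst-case cost of dropping the rank condition in that setting. For $1\le r<q\le p$ the cost is

$$\Lambda=r(q-r)\log\Big(1+\frac{p-r}{q}\Big). \tag{2}$$

We give an estimator that has the limit found by Feng et al. at every fixed matrix of rank $r$. Under standard conditions on the estimating equations, its asymptotic risk is at most $l+d+C\Lambda$ along every sequence of matrices of rank at most $r$. For matrices of higher rank, the approximation error is added with coefficient one. Conversely, there is a heteroscedastic regression with $l=0$ in which no estimator can guarantee less than $d+c\Lambda$. The constrained MELE itself does not satisfy the upper bound.

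The estimator uses the $Q$-aggregation criterion of Rigollet (2012). The closest earlier results concern the aggregation of $M$ projection or affine estimators, at a cost of order $\log M$ (Leung and Barron, 2006; Dai et al., 2014; Bellec, 2018). Here there is a continuum of projections, the signal is unbounded, and the metric may be arbitrarily ill-conditioned. We show that the degree of an algebraic variety can take the place of $M$. The lower bound adapts Strassen's (1987) degeneration of matrix multiplication.

Section 2 defines the estimator and states the main theorem. Section 3 treats mean and quantile regression and gives the lower bound. Section 4 discusses the limits of the results. Assumptions and proofs are in Appendix A. Throughout, $c$ and $C$ denote positive absolute constants whose values may change.

## 2. Aggregated empirical likelihood for reduced rank regression

We assume $1\le r<q\le p$. The results of this section cover $p<q$ after transposing $B$. Let $\theta=(\alpha^T,\operatorname{vec}(B)^T)^T$ range over a compact set $\Theta\subset R^N$, where $\alpha\in R^l$ and $N=l+pq$.

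For each $n$, the observations $z_1,\dots,z_n$ are i.i.d. and satisfy $m$ estimating equations $Eg(z,\theta_n)=0$. Their distribution, and with it the true value $\theta_n$ and its matrix part $B_n$, may depend on $n$. The dimensions do not. Put

$$\ell(\theta)=-2\log\sup\Big\{\prod_i np_i:\ p_i\ge0,\ \sum_ip_i=1,\ \sum_ip_ig(z_i,\theta)=0\Big\},$$

with $\ell=\infty$ if there are no feasible weights. Let $\Theta_r=\{\theta\in R^N:\operatorname{rank}(B)\le r\}$. The unconstrained MELE $\tilde\theta$ and the constrained MELE $\hat\theta$ minimize $\ell$, up to $o_p(1)$, over $\Theta$ and $\Theta\cap\Theta_r$ respectively.

Following Feng et al., let $V_{11}$ be the limiting covariance of $g(z,\theta_n)$, and let $-V_{12}$ be the limiting derivative of $Eg(z,\theta)$ at $\theta_n$. The information matrix is

$$J=V_{12}^TV_{11}^{-1}V_{12}.$$

Write $\|t\|_J^2=t^TJt$. The asymptotic risk of an estimator $\check\theta$ is

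$$\operatorname{AR}(\check\theta)=\lim_{K\to\infty}\limsup_{n\to\infty}E\min\{K,\ n\|\check\theta-\theta_n\|_J^2\}.$$

Let $\hat J$ be any positive definite consistent estimator of $J$. One is given after Lemma 1.

To define the new estimator, let $\mathcal G$ be the compact set of $r$-dimensional subspaces of $R^q$. For $v\in\mathcal G$ put

$$W_v=\{\theta\in R^N:\text{ every row of }B\text{ lies in }v\}.$$

These are linear spaces of dimension $l+pr$, and their union is $\Theta_r$. For a positive definite $G$, let $P_v^G$ be the $G$-orthogonal projector onto $W_v$. Given $y\in R^N$ and a probability measure $w$ on $\mathcal G$, set

$$\mu_w=\int P_v^Gy\,dw(v),\qquad Q(w)=\frac12\|y-\mu_w\|_G^2+\frac12\int\|y-P_v^Gy\|_G^2\,dw(v).$$

A minimizer $\hat w$ exists by weak compactness. On the segment from $\hat w$ to any $w$, the function $Q$ is quadratic with nonnegative initial slope. Therefore

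$$Q(w)\ge Q(\hat w)+\tfrac12\|\mu_w-\mu_{\hat w}\|_G^2. \tag{3}$$

In particular, $\delta_G(y)=\mu_{\hat w}$ is uniquely defined. The aggregated estimator is

$$\hat\theta^A=(1-\omega_n)\tilde\theta+\omega_n\delta_{\hat J}(\tilde\theta),\qquad 
\omega_n=\begin{cases}1,&2r\le p,\\ \min\{1,n^{1/4}\sigma_r(\tilde B)\},&2r>p,\end{cases}$$

where $\sigma_r$ denotes the $r$th largest singular value. When $2r\le p$, it is a weighted average of the efficient estimators for the possible row spaces of $B$.

**Theorem 1.** *Assume conditions (C1)–(C3) of Appendix A.*

*(i) Let $\Delta_n^2=n\min_{\theta\in\Theta_r}\|\theta-\theta_n\|_J^2$. With no condition on the rank or the singular values of $B_n$,*

$$\operatorname{AR}(\hat\theta^A)\le\limsup_n\Delta_n^2+l+d+C\Lambda. \tag{4}$$

*In particular, $\operatorname{AR}(\hat\theta^A)\le l+d+C\Lambda$ whenever $\operatorname{rank}(B_n)\le r$.*

*(ii) Suppose that $\operatorname{rank}(B_n)=r$ and $n^{1/2}\sigma_r(B_n)\to\infty$. If $2r>p$, suppose also that $n^{1/4}\sigma_r(B_n)\to\infty$. Let $\Pi_n$ be the $J$-orthogonal projector onto the tangent space of $\Theta_r$ at $\theta_n$. Then $\sqrt n(\hat\theta-\theta_n)$ and $\sqrt n(\hat\theta^A-\theta_n)$ both equal*

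$$\Pi_n\sqrt n(\tilde\theta-\theta_n)+o_p(1),\qquad\text{where }\sqrt n(\tilde\theta-\theta_n)\Rightarrow N(0,J^{-1}).$$

At a fixed matrix of rank $r$, part (ii) gives the known limit $N(0,D(D^TJD)^{-1}D^T)$, where the columns of $D$ form a basis of the tangent space. Thus the guarantee (4) costs nothing at the points covered by Feng et al.

Part (i) is derived from the following non-asymptotic inequality.

**Proposition 1.** *For every positive definite $J$ and every $\theta\in R^N$, if $Y\sim N(\theta,J^{-1})$ then*

$$E\|\delta_J(Y)-\theta\|_J^2\le\min_{\theta'\in\Theta_r}\|\theta'-\theta\|_J^2+l+pr+Cr(q-r)\log(ep/q).$$

## 3. Mean regression and quantile regression

Let $y=\alpha_n+B_n^Tx+e$, where the law of $(x,e)$ is fixed and $\theta_n$ converges to an interior point of $\Theta$. Put $\tilde x=(1,x^T)^T$, or $\tilde x=x$ if there is no intercept. Assume that $E\tilde x\tilde x^T$ and $V_{11}$ are positive definite.

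For mean regression, $g=(y-\alpha-B^Tx)\otimes\tilde x$. Suppose that $E(e\mid x)=0$ and that $\|e\|\|\tilde x\|+\|\tilde x\|^2$ has a finite moment of some order above two. Since $g$ is affine in $\theta-\theta_n$, conditions (C1)–(C3) follow from the central limit theorem and the law of large numbers.

For quantile regression, $g$ has blocks $\tilde x(\tau-I\{y_j\le\alpha_j+x^T\beta_j\})$, where $\beta_j$ is column $j$ of $B$. Suppose that $\|x\|$ has a finite moment of some order above two and that $P(e_j\le0\mid x)=\tau$. Suppose also that the conditional densities $f_j(\cdot\mid x)$ are uniformly bounded and continuous at zero, with $Ef_j(0\mid x)\tilde x\tilde x^T$ positive definite.

As a function of $\theta-\theta_n$, the mean of $g$ is then continuous and has a nonsingular derivative at zero. Its inner product with $\theta-\theta_n$, taken block by block, is negative elsewhere. Compactness gives (C1). The coordinates of $g$ form VC-subgraph classes that have a square integrable envelope and are continuous in $L^2$. This gives (C2) and (C3) (van der Vaart and Wellner, 1996).

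Theorem 1 therefore applies to both models, with no further restriction on the heteroscedasticity. The next result shows that its remainder is unavoidable.

**Theorem 2.** *For every $1\le r<q\le p$ there are positive definite matrices $\Omega_1,\dots,\Omega_p$ and a finite set $\mathcal H$ of matrices of rank at most $r$ with the following property. Let $x$ be uniform on the $p$ coordinate vectors of $R^p$, and let $y\sim N(B^Tx,\Omega_\rho)$ given that $x$ is the $\rho$th of them. Let $J$ be the information matrix of the mean regression equations, with $l=0$. Then every sequence of estimators, even one that uses the $\Omega_\rho$, satisfies*

$$\operatorname{AR}(\check\theta)\ge d+c\Lambda$$

*along $B_n=H/\sqrt n$ for some $H\in\mathcal H$.*

The two bounds also show when the parameter count can be guaranteed to first order.

**Corollary 1.** *For $l=0$ and $Y\sim N(\theta,J^{-1})$, let*

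$$R^*=\sup_{J\succ0}\ \inf_\delta\ \sup_{\theta\in\Theta_r}E\|\delta(Y)-\theta\|_J^2 .$$

*Then $c\Lambda\le R^*-d\le C\Lambda$ for all $1\le r<q\le p$. Along any sequence of such dimensions, $R^*/d\to1$ if and only if $(q-r)/p\to0$.*

**Remark 1.** The constrained MELE does not satisfy (4). Take $B_n=0$, no intercept, and independent standard normal $x$ and $e$ in mean regression, so that $J=I$. By Lemma 1, $\sqrt n\hat B$ converges in law to the best rank $r$ approximation of a standard Gaussian $p\times q$ matrix $Z$. Hence $\operatorname{AR}(\hat\theta)$ is the expected sum of the $r$ largest eigenvalues of $Z^TZ$.

Fix $q,r$ and let $p\to\infty$. The matrix $(Z^TZ-pI)/\sqrt p$ is bounded in $L^2$ and converges in law to a centered Gaussian symmetric matrix with distinct eigenvalues. The sum of the $r$ largest of these exceeds $r/q$ times the trace, so its mean $c_{q,r}$ is positive. Thus

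$$\operatorname{AR}(\hat\theta)=d+\{c_{q,r}+o(1)\}\sqrt p,$$

whereas (4) gives $d+O(\log p)$ for every $J$ and every sequence of rank at most $r$.

## 4. Discussion

Without a rank condition, the efficiency guarantee of reduced rank empirical likelihood survives with an additive remainder of order $\Lambda$, provided that row spaces are aggregated. This remainder is optimal in the worst case over $J$. A smaller one may be possible for a particular $J$, and we have not determined the best constants.

Proposition 1 is non-asymptotic, but its transfer to empirical likelihood keeps the dimensions fixed as $n\to\infty$. The aggregated matrix may have rank above $r$. Although $Q$ is convex in $w$, it is minimized over measures on $\mathcal G$, and we make no claim about computational cost.

## Appendix A. Assumptions and proofs

### A.1. Assumptions and the likelihood expansion

Assume that $\theta_n$ converges to an interior point of $\Theta$. Write $\gamma_n(\theta)=Eg(z,\theta)$, $\bar g(\theta)=n^{-1}\sum_ig(z_i,\theta)$ and $\nu_n=\sqrt n(\bar g-\gamma_n)$. Put $\theta_{n,t}=\theta_n+t/\sqrt n$. Limits involving $t$ are uniform on bounded sets.

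**(C1)** For some $c_0>0$, $\|\gamma_n(\theta)\|\ge c_0\|\theta-\theta_n\|$ on $\Theta$. Also $\sqrt n\gamma_n(\theta_{n,t})\to-V_{12}t$.

**(C2)** $\sup_\Theta\|\nu_n\|=O_p(1)$ and $\nu_n(\theta_{n,t})-\nu_n(\theta_n)=o_p(1)$.

**(C3)** For some $\epsilon>0$, $\sup_nE\sup_\Theta\|g\|^{2+\epsilon}<\infty$. Also $Egg^T(z,\theta_n)\to V_{11}\succ0$ and $n^{-1}\sum_igg^T(z_i,\theta_{n,t})=V_{11}+o_p(1)$.

Condition (C1) forces $V_{12}$ to have full column rank, so $J\succ0$. The following expansion is standard; compare Molanes Lopez et al. (2009) and Peng and Schick (2018).

**Lemma 1.** *Let $\xi_n=\sqrt n(\tilde\theta-\theta_n)$. Then $\xi_n\Rightarrow\xi\sim N(0,J^{-1})$, and*

$$\ell(\theta_{n,t})=\ell(\tilde\theta)+\|t-\xi_n\|_J^2+o_p(1).$$

*If $\theta_n\in\Theta_r$, then $\sqrt n(\hat\theta-\theta_n)=O_p(1)$.*

*Proof.* Write $g_i=g(z_i,\theta)$. For feasible weights, $\sum_ip_i(1+\lambda^Tg_i)=1$. If all $1+\lambda^Tg_i$ are positive, the arithmetic–geometric mean inequality gives

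$$\ell(\theta)\ge2\sum_i\log(1+\lambda^Tg_i). \tag{5}$$

Equality holds at a stationary point in $\lambda$, since the weights $\{n(1+\lambda^Tg_i)\}^{-1}$ are then feasible.

By (C3), $\max_i\sup_\Theta\|g_i\|=o_p(\sqrt n)$. Take $\lambda$ of length $n^{-1/2}$ in the direction of $\bar g(\theta)$, and use $\log(1+u)\ge u-u^2$ for small $|u|$. Uniformly on $\Theta$,

$$\ell(\theta)\ge2\sqrt n\|\bar g(\theta)\|-O_p(1)\ge2c_0\sqrt n\|\theta-\theta_n\|-O_p(1). \tag{6}$$

At $\theta_{n,t}$ and $\lambda=u/\sqrt n$, the right side of (5) is

$$2u^T\{\nu_n(\theta_n)-V_{12}t\}-u^TV_{11}u+o_p(1),$$

uniformly for bounded $(u,t)$. By concavity it has a stationary maximizer that is $O_p(1)$, uniformly for bounded $t$. Hence

$$\ell(\theta_{n,t})=\|\nu_n(\theta_n)-V_{12}t\|^2_{V_{11}^{-1}}+o_p(1).$$

In particular $\ell(\theta_n)=O_p(1)$, and (6) gives root-$n$ consistency of $\tilde\theta$, and of $\hat\theta$ when $\theta_n\in\Theta_r$. Complete the square and apply Lyapunov's theorem to $\nu_n(\theta_n)$. ∎

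By Lemma 1 and (C1)–(C3), $n^{-1}\sum_igg^T(z_i,\tilde\theta)$ is consistent for $V_{11}$. Likewise, $-\sqrt n\{\bar g(\tilde\theta+t/\sqrt n)-\bar g(\tilde\theta)\}$ is consistent for $V_{12}t$. Taking $t$ to be each coordinate vector yields a consistent $\hat J$, which may be replaced by $I$ when it is undefined or singular.

### A.2. Proof of Proposition 1

From now on put

$$a=p-r,\qquad b=q-r,\qquad k=rb,\qquad L=k\log(ep/q).$$

In this subsection we apply $J^{1/2}$ to all vectors and subspaces. Norms are then Euclidean and $Y=\theta+Z$, with $Z$ standard normal. Let $P_v$ be the orthogonal projector onto $J^{1/2}W_v$.

We use three published facts.

* **(F1) Volume bounds** (Lelong; see Chirka, 1989). Let $\mathcal X$ be an irreducible complex affine variety of dimension $k$. Consider its $2k$-dimensional volume inside a ball, divided by the volume of a ball of the same radius in $\mathbb C^k$. This ratio is at most $\deg\mathcal X$. It is at least one if the center lies on $\mathcal X$.
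* **(F2) Multihomogeneous Bézout bound** (Morgan and Sommese, 1987). A system of $s+k$ polynomial equations in $(u,X)\in\mathbb C^s\times\mathbb C^k$, each of degree at most one in $u$ and at most two in $X$, has at most $2^k\binom{s+k}{k}$ isolated solutions.
* **(F3) Maurey–Pisier inequality** (Pisier, 1986). If $F$ is a polynomial map into a Banach space, $\Phi$ is convex and Lipschitz, and $Z'$ is an independent copy of $Z$, then $E\Phi\{F(Z)-EF(Z)\}\le E\Phi\{\frac\pi2DF(Z)Z'\}$.

The first step is an entropy bound that does not involve $J$. For related bounds on real algebraic sets, see Zhang and Kileel (2023).

**Lemma 2.** *Fix a matrix $T$ and vectors $x,h_0$, and let $h_v=TP_vx+h_0$. Every $\epsilon$-separated subset of $\{h_v:\|h_v\|\le R\}$ has at most $e^{3L}(1+2R/\epsilon)^{2k}$ points.*

*Proof.* All the spaces $J^{1/2}W_v$ contain $J^{1/2}(R^l\times\{0\})$. Passing to its orthogonal complement changes $h_v$ by a constant vector, so we may assume $l=0$. By continuity it suffices to treat the dense set of $v$ spanned by the rows of $(I_r,X)$, with $X\in R^{r\times b}$.

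Let $s=p\min(r,b)$. If $r\le b$, then $J^{1/2}W_v$ is the column space of an $N\times s$ matrix $F(X)$ that has full column rank and entries affine in $X$. If $r>b$, the same is true of the orthogonal complement $J^{-1/2}W_v^\perp$, because $v^\perp$ is spanned by the rows of $(-X^T,I_b)$. After changing $T$ and $h_0$ in the second case, we have

$$h(X)=TF(X)u+h_0,\qquad F(X)^TF(X)u=F(X)^Tx. \tag{7}$$

These equations define $h$ for all complex $X$ with $\det\{F(X)^TF(X)\}\ne0$. For $\eta>0$, let $\mathcal X_\eta$ be the Zariski closure of the graph $\{(\eta X,h(X))\}$. It is irreducible of dimension $k$.

A generic set of $k$ affine hyperplanes meets $\mathcal X_\eta$ in $\deg\mathcal X_\eta$ points, all on the graph. They give distinct isolated solutions $(u,X)$ of the $s$ equations on the right of (7) together with the $k$ hyperplane equations. Since $s/k=p/\max(r,b)\le2p/q$, (F2) gives

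$$\deg\mathcal X_\eta\le2^k\binom{s+k}{k}\le\{2e(1+s/k)\}^k\le(6ep/q)^k\le e^{3L}.$$

Now take $M$ points $h(X_j)$ that are $\epsilon$-separated and have norm at most $R$. Their lifts to $\mathcal X_\eta$ are $\epsilon$-separated and have norm at most $R+o(1)$ as $\eta\to0$. The open balls of radius $\epsilon/2$ around the lifts are disjoint. By (F1),

$$M(\epsilon/2)^{2k}\le e^{3L}\{R+\epsilon/2+o(1)\}^{2k}.$$

Let $\eta\to0$. ∎

**Lemma 3.** *For $h_v$ as in Lemma 2, a standard normal $Z'$ and any $\eta>0$,*

$$E\sup_v\{\langle h_v,Z'\rangle-\eta\|h_v\|^2\}\le CL/\eta .$$

*Proof.* Replacing $h_v$ by $\eta h_v$, we may assume $\eta=1$. Let $U_R$ be the supremum of $\langle h,Z'\rangle$ over $\{0\}\cup\{h_v:\|h_v\|\le R\}$. Lemma 2 and Dudley's entropy integral give $EU_R\le C_1R\sqrt L$, with an absolute $C_1\ge1$. Gaussian concentration gives $P(U_R>EU_R+Ru)\le e^{-u^2/2}$.

Set $R_j=2^{j+3}C_1\sqrt L$. Splitting into the shells $R_{j-1}<\|h_v\|\le R_j$ bounds the supremum by

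$$U_{R_0}+\sum_{j\ge1}(U_{R_j}-R_j^2/4)_+ .$$

Since $EU_{R_j}\le R_j^2/8$, the $j$th term of the sum has mean at most

$$R_j\int_{R_j/8}^\infty e^{-u^2/2}du\le8e^{-R_j^2/128}.$$

These bounds sum to at most $C$, while $EU_{R_0}\le CL$ and $L\ge1$. ∎

Choose $v_0$ so that $J^{1/2}W_{v_0}$ is nearest to $\theta$. Put $P_0=P_{v_0}$, $P_0^\perp=I-P_0$ and $M_v=P_v-P_0$. Then $\operatorname{tr}M_v=0$ and $\|M_v\|_{\rm op}\le1$. Expanding both sides shows that

$$M_v^2=P_0^\perp M_vP_0^\perp-P_0M_vP_0 .$$

Thus, for fixed $x$, the vector $M_v^2x$ is a sum of two mutually orthogonal vectors, each of the form in Lemma 2. Lemma 3 therefore holds both for $h_v=M_vx$ and for $h_v=M_v^2x$.

*Step 1: a uniform bound for the quadratic terms.* We use decoupling followed by a self-bounding argument, in the spirit of Krahmer et al. (2014). Let

$$S=E\sup_v\{\|M_vZ\|^2-2\|M_v\|_F^2\}\in[0,N].$$

Apply (F3) in the space of continuous functions on $\mathcal G$, with $\Phi(f)=\sup_v\{f(v)-\|M_v\|_F^2\}$. Then apply Lemma 3 conditionally on $Z$. This gives

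$$\begin{aligned}
S&\le E\sup_v\{\pi\langle M_v^2Z,Z'\rangle-\|M_v\|_F^2\}\\
&\le CL+E\sup_v\{\tfrac12\|M_v^2Z\|^2-\|M_v\|_F^2\}\le CL+S/2 .
\end{aligned}$$

Hence $S\le CL$.

*Step 2: the aggregation inequality.* This step is the one used for finite families by Bellec (2018). Write $\hat\mu=\delta_J(Y)$. Taking $w$ to be the point mass at $v_0$ in (3) gives

$$\|Y-\hat\mu\|^2+\frac12\int\|M_vY\|^2d\hat w(v)\le\|Y-P_0Y\|^2 .$$

Since $\hat\mu-P_0Y=\int M_vY\,d\hat w(v)$, it follows that

$$\|\hat\mu-\theta\|^2\le\|P_0Y-\theta\|^2+\sup_vF_v(Z),\qquad F_v(Z)=2\langle Z,M_vY\rangle-\tfrac12\|M_vY\|^2. \tag{8}$$

The first term on the right has mean $\|P_0^\perp\theta\|^2+l+pr$.

*Step 3: the supremum in (8).* Because $\operatorname{tr}M_v=0$,

$$EF_v=-\tfrac12\|M_v\theta\|^2-\tfrac12\|M_v\|_F^2 .$$

The gradient of $F_v$ is $h_v^{(1)}+h_v^{(2)}$, where $h_v^{(1)}=2M_v(\theta+2Z)$ and $h_v^{(2)}=-M_v^2(\theta+Z)$. Moreover,

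$$\|h_v^{(1)}\|^2+\|h_v^{(2)}\|^2\le10\|M_v\theta\|^2+34\|M_vZ\|^2 .$$

Apply (F3) with $\Phi(f)=\sup_v\{f(v)+EF_v\}$. Then apply Lemma 3 to each $h_v^{(i)}$, conditionally on $Z$. We obtain

$$\begin{aligned}
E\sup_vF_v&\le E\sup_v\Big\{\frac\pi2\langle h_v^{(1)}+h_v^{(2)},Z'\rangle+EF_v\Big\}\\
&\le CL+E\sup_v\Big\{\frac{\|h_v^{(1)}\|^2+\|h_v^{(2)}\|^2}{136}+EF_v\Big\}\le CL+S/4 .
\end{aligned}$$

Together with Step 1 and (8), this proves the proposition. ∎

We also record two comparisons with $\Lambda$:

$$L\le3\Lambda\quad\text{if }2r\le p,\qquad\qquad ab\le4\Lambda\quad\text{if }2r>p. \tag{9}$$

For the first, $a\ge p/2$, and $(1+u/2)^3\ge eu$ for $u\ge1$. For the second, $b\le a<r$ gives $q\le2r$ and $a/q<1$. Hence $\Lambda\ge rba/(2q)\ge ab/4$.

### A.3. Proof of Theorem 1

We use convergence of local parameter sets, as in Geyer (1994). Put

$$\mathcal K_n=\sqrt n(\Theta_r-\theta_n),\qquad \psi_n(z,G)=\delta_G(\sqrt n\theta_n+z)-\sqrt n\theta_n .$$

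Since $\delta_G$ is positively homogeneous,

$$\sqrt n(\hat\theta^A-\theta_n)=(1-\omega_n)\xi_n+\omega_n\psi_n(\xi_n,\hat J). \tag{10}$$

We write $\mathcal K_n\to\mathcal K$ if each point of $\mathcal K$ is a limit of points of $\mathcal K_n$, and each subsequential limit of such points lies in $\mathcal K$.

**Lemma 4.** *Suppose that $\Delta_n$ is bounded.*

*(a) If $z_n\to z$ and $G_n\to J$, then $\psi_n(z,J)$ is bounded and $\psi_n(z_n,G_n)-\psi_n(z,J)\to0$.*

*(b) Suppose also that $\sqrt n\sigma_r(B_n)\to\infty$. Every subsequence has a further subsequence along which $\mathcal K_n\to\mathcal K$, an affine space of dimension $l+d$. Along it, whenever $z_n\to z$ and $G_n\to J$, the vector $\psi_n(z_n,G_n)$ converges to the $J$-projection $\Pi_{\mathcal K}z$.*

*Proof.* (a) Let $\mu_v$ be the $J$-projection of $z$ onto $W_v-\sqrt n\theta_n$, and let $\mu_v'$ be the $G_n$-projection of $z_n$ onto the same set. Then

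$$\mu_v'-\mu_v=P_v^{G_n}(z_n-z)+(P_v^{G_n}-P_v^J)(z-\mu_v).$$

By compactness of $\mathcal G$, this has norm $o(1)(1+\|z-\mu_v\|_J)$, uniformly in $v$.

Let $Q_n$ and $Q_n'$ be the corresponding criteria. Since $\int\|z-\mu_v\|_J^2dw\le2Q_n(w)$, both $|Q_n'(w)-Q_n(w)|$ and the distance between the two means are $o(1)\{1+Q_n(w)\}$, uniformly in $w$. By Jensen's inequality and a comparison with point masses,

$$\|z-\psi_n(z,J)\|_J^2\le\min Q_n\le\operatorname{dist}_J^2(z,\mathcal K_n)\le(\|z\|_J+\Delta_n)^2. \tag{11}$$

So $\min Q_n$ is bounded, and a minimizer of $Q_n'$ minimizes $Q_n$ up to $o(1)$. Inequality (3) finishes the proof of (a).

(b) In singular vector bases of $B_n$, write $\sqrt nB_n=\operatorname{diag}(S_n,R_n)$, where $S_n$ is $r\times r$. Then $S_n^{-1}\to0$ and $R_n$ is bounded. Pass to a subsequence along which the bases converge and $R_n\to R_\infty$. For bounded $H$ and large $n$, the matrix $\sqrt nB_n+H$ has rank at most $r$ exactly when

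$$R_n+H_{22}=H_{21}(S_n+H_{11})^{-1}H_{12}.$$

The right side tends to zero. Hence $\mathcal K_n$ converges to the affine space $\mathcal K$ defined by $H_{22}=-R_\infty$.

Consider the law of $\mu_v$ under a minimizer of $Q_n$. It is supported on $\mathcal K_n$ and, by (11), has bounded second moment. Its weak limits are supported on $\mathcal K$, and the means converge along with the laws. Since $\mathcal K$ is affine, every limit point of $\psi_n(z,J)$ lies in $\mathcal K$. By (11), such a point is within $\operatorname{dist}_J(z,\mathcal K)$ of $z$, so it equals $\Pi_{\mathcal K}z$. Now apply (a). ∎

*Proof of part (i).* We may assume that $\Delta_n$ is bounded. Put $\Delta=\limsup\Delta_n$.

Suppose first that $2r\le p$. Use a Skorokhod representation in which $(\xi_n,\hat J)\to(\xi,J)$ almost surely. By (10), Lemma 4(a) and bounded convergence, for each $K$,

$$E\min\{K,n\|\hat\theta^A-\theta_n\|_J^2\}\le E\|\psi_n(\xi,J)\|_J^2+o(1).$$

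Proposition 1, applied at $\sqrt n\theta_n$, bounds the right side by $\Delta_n^2+l+pr+CL+o(1)$. Since $pr\le d$, (9) gives (4).

Suppose next that $2r>p$. Any subsequence has a further one along which $\min\{1,n^{1/4}\sigma_r(B_n)\}$ converges to some $\omega$. Then $\omega_n\to\omega$ in probability, because $\sigma_r(\tilde B)-\sigma_r(B_n)=O_p(n^{-1/2})$.

If $\omega=0$, then (10) converges in law to $\xi$, and $E\|\xi\|_J^2=l+d+ab$. If $\omega>0$, Lemma 4(b) applies. Along a further subsequence the limit is $(1-\omega)\xi+\omega\Pi_{\mathcal K}\xi$, and

$$E\|\Pi_{\mathcal K}\xi\|_J^2=\operatorname{dist}_J^2(0,\mathcal K)+l+d\le\Delta^2+l+d .$$

By convexity, the limit has risk at most $\Delta^2+l+d+ab$ in both cases. Again (9) gives (4).

*Proof of part (ii).* Here $\Delta_n=0$ and $\omega_n\to1$ in probability. Along a subsequence as in Lemma 4(b), $R_n=0$ and the tangent spaces converge to $\mathcal K$. Thus $\Pi_n\to\Pi_{\mathcal K}$, and (10) equals $\Pi_n\xi_n+o_p(1)$.

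By Lemma 1, the vector $t_n=\sqrt n(\hat\theta-\theta_n)\in\mathcal K_n$ is bounded in probability and satisfies

$$\|t_n-\xi_n\|_J^2\le\operatorname{dist}_J^2(\xi_n,\mathcal K_n)+o_p(1).$$

Since $\mathcal K_n\to\mathcal K$ and the nearest point in $\mathcal K$ is unique, $t_n=\Pi_n\xi_n+o_p(1)$ as well. Every subsequence has such a further subsequence, so both expansions hold along the full sequence. ∎

### A.4. Proof of Theorem 2 and Corollary 1

For a prior $\pi$ on the mean of a normal vector with identity covariance, the Bayes risk under squared error is

$$\int\frac{\frac12\iint\|t-t'\|^2\phi(y-t)\phi(y-t')\,d\pi(t)\,d\pi(t')}{\int\phi(y-t)\,d\pi(t)}\,dy, \tag{12}$$

where $\phi$ is the standard normal density. By Fatou's lemma, this is lower semicontinuous under weak convergence of $\pi$.

Let $\mathcal R(K)$ be the supremum of (12) over priors on a set $K$. Lower semicontinuity shows that finitely supported priors suffice. It also shows that

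$$\mathcal R(K)\le\liminf_{\epsilon\to0}\mathcal R(K_\epsilon)\quad\text{if every point of }K\text{ is a limit of points of }K_\epsilon. \tag{13}$$

The functional $\mathcal R$ is monotone and translation invariant. Product priors give $\mathcal R(K\times K')\ge\mathcal R(K)+\mathcal R(K')$, and normal priors show that the real line has value one.

**Lemma 5.** *Let $A_s$ be the set of vectors in $R^s$ with exactly one nonzero coordinate. Then $\mathcal R(A_s)\ge1+c\log s$ for all $s\ge1$.*

*Proof.* The case $s=1$ follows from normal priors. For $s=2$, choose a coordinate uniformly and give it the law $N(0,t)$, with $t\ge1$. Put $\gamma=t/(1+t)$, and let $\pi_1,\pi_2$ be the posterior probabilities of the two coordinates. The Bayes risk is

$$\gamma+\gamma^2E\{\pi_1\pi_2\|Y\|^2\},\qquad \pi_1/\pi_2=\exp\{\gamma(Y_1^2-Y_2^2)/2\}.$$

The event $Y\in[1,2]^2$ has probability at least $c/\sqrt t$, and $\pi_1\pi_2\ge c$ on it. The risk is therefore at least $1-1/t+c/\sqrt t$, which exceeds one for large $t$. Hence $\mathcal R(A_s)\ge\mathcal R(A_2)>1$ for all $s\ge2$.

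For $s\ge16$, use the uniform prior on the coordinate vectors multiplied by $(\frac12\log s)^{1/2}$. Their squared distances are $\log s$, and their Kullback–Leibler divergences are $\frac12\log s$. Fano's inequality gives a classification error of at least $1/4$, so $\mathcal R(A_s)\ge(\log s)/16$. The two bounds together prove the lemma. ∎

Let $\mathcal M_r$ be the set of $p\times q$ matrices of rank at most $r$. Call a linear map $\mathcal T$ of $R^{p\times q}$ *row-wise* if it acts on each row $\rho$ separately by an invertible matrix $T_\rho$. Such maps form a group.

**Lemma 6.** *The supremum $\bar{\mathcal R}$ of $\mathcal R(\mathcal T\mathcal M_r)$ over row-wise maps is at least $d+c\Lambda$.*

*Proof.* Give each of the last $a$ rows a label $t(\rho)\in\{2,\dots,q\}$, and let $\kappa_t$ be the number of rows with label $t$. The labels are chosen in Step 3.

*Step 1: separating the products.* The exponents below are those of Strassen's (1987) degeneration. For any $r\times r$ matrix $\Gamma$, any real $x_{ij},u_{\rho i}$, and small $\epsilon>0$, the set $\mathcal M_r$ contains

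$$\begin{pmatrix}S&X\\U&US^{-1}X\end{pmatrix},\qquad S=I_r+\epsilon^{q^2+1}\Gamma,\quad X_{ij}=\epsilon^{2ij}x_{ij},\quad U_{\rho i}=\epsilon^{(t(\rho)-i)^2}u_{\rho i}.$$

Here $1\le i\le r$ and $1\le j\le b$. Subtract $I_r$ from the upper left block, and rescale entries so that the first three blocks become $\Gamma$, $(x_{ij})$ and $(u_{\rho i})$. Multiply entry $(\rho,j)$ of the last block by $\epsilon^{j^2-2t(\rho)j}$. This exponent is at least $-q^2$, so the entry becomes

$$w_{\rho j}=\sum_{i=1}^r\epsilon^{(t(\rho)-i-j)^2}u_{\rho i}x_{ij}+O(\epsilon).$$

These operations are a translation and a row-wise map. As $\epsilon\to0$, the limits fill the set $K_1$ on which $\Gamma$, $(x_{ij})$ and $(u_{\rho i})$ are free and

$$w_{\rho j}=\begin{cases}u_{\rho i}x_{ij},&\text{if } i=t(\rho)-j\in\{1,\dots,r\},\\0,&\text{otherwise.}\end{cases}$$

By (13) and the group property, $\mathcal R(\mathcal TK_1)\le\bar{\mathcal R}$ for every row-wise $\mathcal T$.

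For each $(i,j)$, group $x_{ij}$ with the pairs $(u_{\rho i},w_{\rho j})$ from the rows with label $i+j$. These groups of coordinates are disjoint. Thus $K_1$ is a product of zero coordinates, of $d-\sum_{i,j}(\kappa_{i+j}+1)$ free coordinates, and of one factor

$$\{(x,u,xu):x\in R,\ u\in R^\kappa\},\qquad\kappa=\kappa_{i+j},$$

for each $(i,j)$.

*Step 2: turning each factor into a sparse mean problem.* In a factor with coordinates $(x,u,w)$, set

$$\zeta_0=\epsilon x,\qquad\zeta_h=u_h,\qquad\eta_h=(w_h-hu_h)/\epsilon,\qquad h=1,\dots,\kappa .$$

The entries $u_h$ and $w_h$ belong to the same row. Making this change in all factors at once is therefore a row-wise map. On the factor, $\eta_h=u_h(x-h)/\epsilon$.

Every $(\zeta,\eta)\in A_{\kappa+1}\times R^\kappa$ is a limit of transformed points as $\epsilon\to0$:

* If $\zeta_0\neq0$, take $x=\zeta_0/\epsilon$ and $u_h=\epsilon\eta_h/(x-h)$ for all $h$.
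* If $\zeta_h\ne0$ for some $h\ge1$, take $u_h=\zeta_h$, $x=h+\epsilon\eta_h/\zeta_h$, and $u_{h'}=\epsilon\eta_{h'}/(x-h')$ for $h'\ne h$.

By (13), the product inequality and Lemma 5,

$$\bar{\mathcal R}\ge d+c\sum_{i=1}^r\sum_{j=1}^b\log(1+\kappa_{i+j}). \tag{14}$$

*Step 3: choosing the labels.* Assign the $q-1$ labels to the $a$ rows cyclically, from a uniformly random starting label. Each $\kappa_t$ has mean $\bar\kappa=a/(q-1)$ and takes only the values $\lfloor\bar\kappa\rfloor$ and $\lceil\bar\kappa\rceil$.

If $\bar\kappa<1$, then $E\log(1+\kappa_t)=\bar\kappa\log2$. Otherwise this mean is at least $\log(1+\lfloor\bar\kappa\rfloor)$. In both cases it is at least $\frac12\log(1+\bar\kappa)$. Some assignment therefore makes the sum in (14) at least $\Lambda/2$. ∎

*Proof of Theorem 2.* After decreasing $c$, Lemma 6 provides a row-wise $\mathcal T$ and a prior on a finite set $\mathcal H\subset\mathcal M_r$ whose image under $\mathcal T$ has Bayes risk at least $d+c\Lambda$.

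Set $\Omega_\rho=(pT_\rho^TT_\rho)^{-1}$. With coordinates ordered by rows, $V_{12}=I/p$ and $V_{11}$ is block diagonal with blocks $\Omega_\rho/p$. Hence $\|\operatorname{vec}H\|_J=\|\mathcal TH\|_F$.

Let $B_n=H/\sqrt n$, with $H$ drawn from the prior. Given the predictors, the group means $\bar y_\rho$ are sufficient and independent. If group $\rho$ has $n_\rho>0$ observations and $H_\rho^T$ is row $\rho$ of $H$, then

$$\sqrt n\,T_\rho\bar y_\rho\sim N\Big(T_\rho H_\rho,\ \frac n{pn_\rho}I_q\Big).$$

The variances tend to one almost surely. By Fatou's lemma in (12), with the corresponding normal densities, the Bayes risks for the loss $n\|\check\theta-\theta_n\|_J^2$ have lower limit at least $d+c\Lambda$.

Finally, project $\sqrt n\check B$ in the $J$ metric onto the convex hull of $\mathcal H$. This does not increase the loss, and it makes the loss at most the squared diameter of $\mathcal H$. The lower bound therefore also holds for the loss truncated at any $K$ above that value. Since $\mathcal H$ is finite, some $H\in\mathcal H$ has $\operatorname{AR}(\check\theta)\ge d+c\Lambda$. ∎

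*Proof of Corollary 1.* The lower bound is Lemma 6. For the upper bound, use $\delta_J(Y)$ if $2r\le p$ and $Y$ itself otherwise, and apply Proposition 1 and (9).

Put $u=b/p$. We have $pr\le d\le2pr$ and $u\le a/q\le1/u$. Hence

$$\tfrac12u\log(1+u)\le\Lambda/d\le u\log(1+1/u),$$

so $\Lambda/d\to0$ exactly when $u\to0$. ∎
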